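# THE NEAREST NEIGHBOR ESTIMATE OF A DENSITY IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $x_1,\dots,x_n$ is a random sample from a density $f$ on $\mathbb R^p$. Let $r_k$ be the distance from a point $z$ to the $k$th nearest observation, and let $A_{r,z}$ be the volume of the solid sphere of radius $r$ about $z$. Loftsgaarden and Quesenberry (1965) proposed the estimate

$$\hat f_n(z)=\frac{k}{(n+1)A_{r_k,z}}. \tag{1.1}$$

They proved it consistent, at points where $f$ is positive and continuous, when $k\to\infty$ and $k/n\to0$. They also remarked that any metric would serve, and that a radius determined by the data seemed desirable. Neither their conditions nor their remarks involve $p$. We ask what replaces the condition $k/n\to0$ when $p$ grows, and how much can be gained by choosing the metric well.

Let $p\to\infty$, with $f$, $n$, $k$ and the metric depending on $p$. The integer $k$ and the metric are nonrandom, but may be chosen with full knowledge of $f$. We call (1.1) *consistent* if $\hat f_n(Z)/f(Z)\to1$ in probability, where $Z$ is a further observation from $f$. The ratio does not depend on the units of measurement, and a further observation is where a density is needed in discrimination. The results are as follows.

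(i) For every log-concave density and every norm, consistency requires $p^{1/4}(k/n)^{1/p}\to0$. Thus $n^{1/p}/p^{1/4}$ must tend to infinity. Apart from a logarithmic factor, the same holds for every translation-invariant metric.

(ii) For the standard normal density and the Euclidean norm, this condition and $k\to\infty$ are together necessary and sufficient. The normal is therefore an easiest log-concave density, at about $p^{p/4}$ observations.

(iii) For every log-concave density, in the Mahalanobis norm of its covariance matrix, $k\to\infty$ and $p(k/n)^{1/p}\to0$ suffice. For the uniform density on a cube, the latter condition is necessary in every translation-invariant metric. The cube is therefore a hardest case, at about $p^p$ observations. We also find a best metric for the uniform density on each convex body.

(iv) Without log-concavity the cost can be almost linear in $p$. For a spherical normal mixture with variance uniform on $(0,1)$, the Euclidean estimate is consistent if and only if $k\to\infty$ and $pk/n\to0$. If the mean also has an arbitrary distribution on $m=e^{o(p)}$ points, independently of the variance, then $k\to\infty$ and $mpk/n\to0$ suffice.

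The theory of (1.1) for fixed $p$ is well developed; see Mack and Rosenblatt (1979), Biau and Devroye (2015), and Zhao and Lai (2022). Fukunaga and Hostetler (1973) optimized $k$ and a quadratic metric. Terrell and Scott (1992) found that nearest neighbor estimates gain on fixed kernels as the dimension rises. These comparisons let $n\to\infty$ first. Epanechnikov (1969), Silverman (1986), and Scott and Wand (1991) tabulated the sample sizes that kernel estimates need at the normal density.

The closest work with growing $p$ also concerns kernels. McDonald (2017) gave minimax rates over smoothness classes. Biroli and Mézard (2024) studied kernel estimates at a typical point when $(\log n)/p$ is fixed, a range in which (i) rules out consistency of (1.1) for log-concave $f$. I know of no earlier result of the form (i)–(iv). The lower bounds here hold at each individual density, and concern (1.1) rather than all estimates.

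**2. Preliminaries and notation.** Put

$$\alpha=k/(n+1),\qquad t=\alpha^{1/p}.$$

The quantities $t$ and $(k/n)^{1/p}$ are asymptotically equal. We say that the estimate *collapses* if $\hat f_n(Z)/f(Z)\to0$ in probability. The Euclidean norm is $|\cdot|$, and its unit sphere has volume $\omega_p\ge(2/\sqrt p)^p$. The letter $G$ denotes a standard normal vector. Metrics are Borel, and spheres are solid and closed.

Consider a translation-invariant metric. Its spheres about the origin are nested. Hence for each $v>0$ there is a Borel set $K(v)$ of volume $v$ containing all such spheres of volume at most $v$. Let $c>0$, $f(z)>0$ and $v\ge c\alpha/f(z)$. If $\hat f_n(z)\ge f(z)/c$, then $z+K(v)$ contains at least $k$ observations. Markov's inequality gives

$$P\{\hat f_n(z)\ge f(z)/c\}\le (v/\alpha)\,Ef(z+Y),\qquad Y\text{ uniform on }K(v). \tag{2.1}$$

When the metric is a norm, let $\bar f_r(z)$ be the average of $f$ over the sphere of radius $r$ about $z$. Let $\rho(z)$ be the radius at which this sphere has volume $c\alpha/f(z)$, and put

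$$R_c(z)=\bar f_{\rho(z)}(z)/f(z).$$

Then (2.1) gives

$$P\{\hat f_n(z)\ge f(z)/c\}\le cR_c(z). \tag{2.2}$$

LEMMA 2.1. *Let the metric be a norm. Suppose that $n\to\infty$ and that $R_c(Z)\to1$ in probability for every fixed $c>0$. Then the estimate is consistent if and only if $k\to\infty$.*

*Proof.* Let $N$ count the observations within distance $\rho(Z)$ of $Z$. Then $\hat f_n(Z)\ge f(Z)/c$ exactly when $N\ge k$. Given $Z$, the variable $N$ is binomial with mean $kcR_c(Z)\,n/(n+1)$. If $k\to\infty$, Chebyshev's inequality gives $N/k\to c$ in probability, which proves consistency. If $k$ is constant along a subsequence, take $c=1/2$. Then $N$ tends in law to a Poisson variable with mean $k/2$, so $P\{\hat f_n(Z)\ge2f(Z)\}$ has a positive limit. ∎

Two known results will be used in the next section. The first is from Fradelizi, Madiman and Wang (2016, Theorems 2.3 and 4.1). Let $X$ have a log-concave density $g$ on $\mathbb R^p$. Then $\operatorname{var}\log g(X)\le p$. If the entropy $-E\log g(X)$ is zero, then also $\int g^{1+\xi}\le\exp\{p(\xi-\log(1+\xi))\}$ for $\xi>-1$. In that case

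$$\int g^{1+\xi}\le e^{p\xi^2}\quad(|\xi|\le\tfrac12),\qquad \int_W g\ge1-M^{-2},\quad\text{where } W=\{|\log g|\le M\sqrt p\}. \tag{2.3}$$

The second is the sharp Young inequality of Beckner (1975) and Brascamp and Lieb (1976). Put $\Phi(a)=-a\log a+(1-a)\log(1-a)$. If $a_1,a_2,a_3\in(0,1)$ have sum 2 and the functions $F_i$ are nonnegative, then

$$\iint F_1(z)F_2(z+y)F_3(y)\,dz\,dy\le\prod_{i=1}^3e^{p\Phi(a_i)/2}\|F_i\|_{1/a_i}. \tag{2.4}$$

**3. A lower bound for all log-concave densities.** The first step is to show that smoothing over any set of appreciable volume removes mass from where a log-concave density is typical. The use of (2.4) for such a purpose goes back to Lieb's (1978) proof of the entropy power inequality.

LEMMA 3.1. *Let $g$ be a log-concave density of entropy zero, and let $W$ be as in (2.3). Let $Y$ be uniform on a Borel set of finite volume at least $\tau^p$, where $0<\tau\le1$. If $0<\theta\le\frac12$, $0\le\eta\le\frac14$ and $s=1-\theta+\eta$, then*

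$$E\int_Wg(z)^{1-s}g(z+Y)^s\,dz\le\exp\{\eta M\sqrt p+2p\eta^2-p\theta\tau^2/16\}. \tag{3.1}$$

*Proof.* Put $\gamma=\theta\tau^2/4$, so that $\gamma\le1/8$. Apply (2.4) with $F_1=1_Wg^{1-s}$, $F_2=g^s$, $F_3$ the density of $Y$, and

$$(a_1,a_2,a_3)=(\theta,\ 1-\theta+\gamma,\ 1-\gamma).$$

Since $F_1\le e^{\eta M\sqrt p}g^\theta$, its norm is at most $e^{\eta M\sqrt p}$. The norm of $F_3$ is at most $\tau^{-p\gamma}$. For $F_2$, write $s/a_2=1+\xi$. Then $\xi=(\eta-\gamma)/a_2$ lies in $[-\frac12,\frac12]$, and (2.3) gives

$$\|F_2\|_{1/a_2}\le e^{p(\eta-\gamma)^2/a_2}\le e^{2p\eta^2+2p\gamma^2}\le e^{2p\eta^2+p\gamma/4}.$$

It remains to bound the constant. We have $\Phi(1-a)=-\Phi(a)$ and $-\Phi(\gamma)\le\gamma\log\gamma+\gamma$. On the interval $[\theta-\gamma,\theta]$,

$$\Phi'(a)=-\log\{a(1-a)\}-2\le\log(4/\theta)-2.$$

Therefore

$$\sum_i\Phi(a_i)=\Phi(\theta)-\Phi(\theta-\gamma)-\Phi(\gamma)\le\gamma\{\log(4\gamma/\theta)-1\}=\gamma(2\log\tau-1).$$

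The constant in (2.4) is thus at most $\tau^{p\gamma}e^{-p\gamma/2}$. Multiplying the four bounds gives (3.1). ∎

The lemma concerns one fixed set, whereas the volume $c\alpha/f(z)$ may vary by a factor $e^{2M\sqrt p}$ over typical $z$. For norms, concavity along rays removes this difficulty. A tilt of $f$ toward its mode then magnifies even a small bias.

THEOREM 3.1. *Let the densities $f$ be log-concave.*

(a) *For any norms, the estimate collapses if $p^{1/4}t\to\infty$.*

(b) *For any norms, consistency implies $p^{1/4}t\to0$.*

(c) *For any translation-invariant metrics, the estimate collapses if $(p/\log p)^{1/4}t\to\infty$.*

*Proof.* Fix $M\ge2$, $L\ge0$ and $c\ge1$, and let $p$ be large in terms of $M$ and $L$. Put $\lambda=1-L/\sqrt p$, and let $g$ be the density proportional to $f^{1/\lambda}$. A dilation of the space, and of the metric with it, leaves the law of $\hat f_n(Z)/f(Z)$ unchanged. We may therefore suppose that $g$ has entropy zero.

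We have $f=g^\lambda/\int g^\lambda$, and $1\le\int g^\lambda\le e^{L^2}$ by Jensen's inequality and (2.3). Consequently

$$\sup_Wf\le e^{M\sqrt p},\qquad \sup_Wf\le e^{2M\sqrt p}\inf_Wf,\qquad f\ge e^{-LM-L^2}g\ \text{ on }W. \tag{3.2}$$

Suppose first that the metric is a norm. Let $\rho_0=\inf_W\rho$, and let $Y$ be uniform on the sphere of radius $\rho_0$ about the origin. By (3.2), this sphere has volume at least $\alpha e^{-M\sqrt p}\ge(t/2)^p$. Also, for $z\in W$, the ratio $\kappa=\rho(z)/\rho_0$ satisfies

$$1\le\kappa\le q,\qquad q=1+4M/\sqrt p.$$

The point $z+Y$ lies on the segment from $z$ to $z+\kappa Y$. By log-concavity,

$$\frac{f(z+\kappa Y)}{f(z)}\le w^\kappa\le w+w^q,\qquad\text{where } w=\frac{f(z+Y)}{f(z)}=\Big\{\frac{g(z+Y)}{g(z)}\Big\}^{\lambda}.$$

The expectation of the left side is $R_c(z)$. Hence

$$\int_WR_c\,g\le\sum_{s=\lambda,\ \lambda q}E\int_Wg(z)^{1-s}g(z+Y)^s\,dz.$$

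Apply Lemma 3.1 with $\tau=t/2$ and $\theta=(L+1)/\sqrt p$. For both values of $s$, the number $\eta=s-1+\theta$ lies between $0$ and $5M/\sqrt p$. Together with (2.2), this yields

$$\int_WP\{\hat f_n(z)\ge f(z)/c\}\,g(z)\,dz\le2c\exp\{55M^2-(L+1)t^2\sqrt p/64\}. \tag{3.3}$$

For (a), take $L=0$, so that $g=f$. By (2.3) and (3.3),

$$\limsup P\{\hat f_n(Z)\ge f(Z)/c\}\le M^{-2}.$$

Since $M$ and $c$ are arbitrary, the estimate collapses.

For (b), suppose that $t^2\sqrt p\ge\delta>0$ along a subsequence. Take $M=c=2$, and fix $L$ so large that the right side of (3.3) is at most $1/4$ along it. As $\int_Wg\ge3/4$,

$$\int_WP\{\hat f_n(z)<f(z)/2\}\,g(z)\,dz\ge\tfrac12.$$

By (3.2), $P\{\hat f_n(Z)<f(Z)/2\}\ge\frac12e^{-2L-L^2}$. The estimate is therefore not consistent.

For (c), take $L=0$. Divide $W$ into at most $2M\sqrt p+2$ nonempty sets

$$W_j=\{z\in W: j\le-\log f(z)<j+1\},\qquad j\text{ an integer}.$$

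On $W_j$ use (2.1) with $v=c\alpha e^{j+1}$, which is at least $(t/2)^p$. Writing $Y_j$ for the uniform variable there, we obtain

$$P\{\hat f_n(Z)\ge f(Z)/c,\ Z\in W_j\}\le ce\,E\int_Wf(z+Y_j)\,dz.$$

By Lemma 3.1 with $\theta=\eta=(\log p/p)^{1/2}$, the right side is at most

$$ce\exp\{M\sqrt{\log p}+2\log p-t^2\sqrt{p\log p}/64\}.$$

Under the hypothesis of (c) this is $o(1/p)$. Sum over $j$ and conclude as in (a). ∎

I do not know whether the logarithm in (c) can be removed. Some restriction on the metric is natural, since spheres allowed to change shape with $z$ could follow the level sets of $f$.

**4. The easiest and the hardest log-concave densities.** We begin by showing that the bound of Theorem 3.1(b) is attained.

THEOREM 4.1. *For the standard normal density and the Euclidean norm, the estimate is consistent if and only if $k\to\infty$ and $p^{1/4}t\to0$.*

*Proof.* By Theorem 3.1(b) and Lemma 2.1, it is enough to show that $p^{1/4}t\to0$ implies $R_c(Z)\to1$. Since $f(Z)^{-1/p}\to\sqrt{2\pi e}$ in probability, we have $\rho(Z)=O_P(t\sqrt p)=o_P(p^{1/4})$.

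Let $U$ be a uniformly distributed unit vector, and put $x=r^2|z|^2/(2p)$. The moments $EU_1^{2j}=\prod_{i<j}(2i+1)/(p+2i)$ give

$$\frac{Ef(z+rU)}{f(z)}=e^{-r^2/2}\sum_{j\ge0}\frac{x^j}{j!}\prod_{i=0}^{j-1}(1+2i/p)^{-1}.$$

The product lies between $1-j(j-1)/p$ and $1$. The ratio on the left therefore lies between $(1-x^2/p)e^{x-r^2/2}$ and $e^{x-r^2/2}$.

At $z=Z$ we have $|Z|^2/p-1=O_P(p^{-1/2})$. Thus $x-r^2/2$ and $x^2/p$ tend to zero in probability, uniformly in $r\le\rho(Z)$. Averaging over $r$ gives $R_c(Z)\to1$. ∎

It follows that sample sizes which suffice for some sequence of log-concave densities, in some norms, also suffice for the normal with $k=p$.

For the upper bound we control the bias through the $L_1$ change of $f$ under shifts, a quantity used in density estimation by De, Long and Servedio (2018). The gradient bound (4.2) below is of a kind familiar in convex geometry, and is proved for completeness.

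THEOREM 4.2. *Let $f$ be log-concave with covariance matrix $\Sigma$, and use the norm $|\Sigma^{-1/2}x|$. If $k\to\infty$ and $pt\to0$, the estimate is consistent.*

*Proof.* After an affine change of variables, $f$ has mean zero and identity covariance, and the norm is Euclidean. We first show that, for every $r>0$,

$$\int\sup_{0<s\le r}|\bar f_s(z)-f(z)|\,dz\le27r\sqrt p. \tag{4.1}$$

Suppose that $f=e^{-V}$ is smooth and positive. It is known that $f(a)\ge2^{-p}f(0)$ for $|a|\le1/9$ (Lovász and Vempala (2007), Theorem 5.14). It is also known that $f\le e^pf(0)$ (Fradelizi, Madiman and Wang (2016), Corollary 4.6). For such $a$, convexity of $V$ gives

$$a\cdot\nabla V(x)\le x\cdot\nabla V(x)+V(a)-V(x)\le x\cdot\nabla V(x)+2p.$$

Maximize over $a$ and integrate against $f$. Integration by parts gives $\int(x\cdot\nabla V)f=p$, so

$$\int|\nabla f|\le27p. \tag{4.2}$$

With $U$ uniform on the solid unit sphere, the supremum in (4.1) is at most $E\int_0^r|U\cdot\nabla f(z+sU)|\,ds$. Since $E|U\cdot y|\le|y|/\sqrt p$, (4.1) follows from (4.2).

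For general $f$, let $X$ have density $f$ and be independent of $G$. Apply (4.1) to the density of $\sqrt{1-\delta}\,X+\sqrt\delta\,G$. As $\delta\to0$ these densities converge to $f$ in $L_1$, and almost everywhere along a subsequence. Their averages over each sphere converge as well. Fatou's lemma gives (4.1) for $f$.

The entropy of $f$ is at most $\frac p2\log2\pi e$, and $\operatorname{var}\log f(Z)\le p$. So with probability tending to one $f(Z)^{-1/p}\le5$, and then $\rho(Z)\le3t\sqrt p$ for large $p$. By (4.1),

$$E\big[\,|R_c(Z)-1|\,;\ \rho(Z)\le3t\sqrt p\,\big]\le81pt\to0.$$

Lemma 2.1 completes the proof. ∎

Now let $C$ be a convex body, and let $C|y^\perp$ be its projection on the hyperplane orthogonal to $y$. The function

$$\|y\|_C=|y|\operatorname{vol}_{p-1}(C|y^\perp)/\operatorname{vol}(C)$$

is a norm. Its unit sphere $D$ is a dilate of the polar projection body of $C$. Put

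$$b(C)=\{\operatorname{vol}(C)/\operatorname{vol}(D)\}^{1/p}.$$

THEOREM 4.3. *Let $f$ be uniform on $C$. In the norm $\|\cdot\|_C$, the estimate is consistent if $k\to\infty$ and $b(C)t\to0$. In any translation-invariant metrics, consistency implies $b(C)t\to0$, and the estimate collapses if $b(C)t\to\infty$.*

*Proof.* We use the classical relation between the covariogram and the projection body; see Schmuckenschläger (1992). If $\ell$ denotes the length of a chord of $C$ parallel to $y$, then for $s\ge0$

$$P\{Z+sy\in C\}=\frac1{\operatorname{vol}(C)}\int_{C|y^\perp}(\ell-s|y|)_+.$$

This function of $s$ is at least $1-s\|y\|_C$, and has right derivative $-\|y\|_C$ at zero. It is log-concave by the Brunn–Minkowski inequality. Hence

$$1-\|y\|_C\le P\{Z+y\in C\}\le e^{-\|y\|_C}. \tag{4.3}$$

Write $b=b(C)$. In the norm $\|\cdot\|_C$, the radius $\rho$ equals $c^{1/p}bt$ throughout $C$. Thus $R_c(Z)\le1$ and $ER_c(Z)\ge1-c^{1/p}bt$. The first assertion follows from Lemma 2.1.

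In a translation-invariant metric, take $c\ge1$ and use (2.1) with $v=c\alpha\operatorname{vol}(C)$. Comparison of volumes gives $P\{\|Y\|_C\le bt/2\}\le2^{-p}$. By (4.3),

$$P\{\hat f_n(Z)\ge f(Z)/c\}\le c\,(2^{-p}+e^{-bt/2}).$$

If $bt\to\infty$, this tends to zero for every $c$. If $bt\ge\delta>0$ along a subsequence, take $1<c<e^{\delta/2}$. The probability then stays away from one, which excludes consistency. ∎

For the unit cube, $\|y\|_C=\sum|y_i|$ and $b(C)=(p!)^{1/p}/2\sim p/(2e)$. The condition $pt\to0$ of Theorem 4.2 therefore cannot be weakened, whatever translation-invariant metric is used. For a general convex body, the inequalities of Petty (1971) and Zhang (1991) read

$$\omega_{p-1}/\omega_p\le b(C)\le p\binom{2p}{p}^{-1/p},$$

with equality for ellipsoids and simplices respectively. These bounds are asymptotic to $\sqrt{p/2\pi}$ and $p/4$.

**5. A special case requiring few observations.** The leading term in the bias of (1.1) is proportional to the Laplacian of $f$ (Fukunaga and Hostetler (1973)). This suggests looking at densities that are nearly harmonic where their mass lies. Normal scale mixtures are of this kind.

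The norm in this section is Euclidean, and $\varphi_s$ is the density of $\sqrt s\,G$. For $p\ge3$, the function

$$u(x)=\int_0^\infty\varphi_s(x)\,ds=\frac{2|x|^{2-p}}{p(p-2)\omega_p}$$

is harmonic away from the origin. If $T$ has density $\psi$ on $(0,\infty)$ and is independent of $G$, a change of variable shows that $\sqrt T\,G$ has density

$$f(x)=u(x)\,E\psi(|x|^2/\chi^2_{p-2}). \tag{5.1}$$

Let $\psi$ be fixed, bounded and almost everywhere continuous. For $Z=\sqrt T\,G$ we have $|Z|^2/p\to T$, and so

$$\omega_p|Z|^pf(Z)=(2T\psi(T)/p)\{1+o_P(1)\}. \tag{5.2}$$

THEOREM 5.1. (a) *For the density (5.1), with $\psi$ as above, $k\to\infty$ and $t\to0$ imply consistency.*

(b) *Let $f$ be the density of $\Theta+\sqrt T\,G$, where the three variables are independent and $T$ is uniform on $(0,1)$. Suppose that the support of $\Theta$ can be covered by $m$ spheres of radius $p^{-1/2}$, where $\log m=o(p)$. Then $k\to\infty$ and $mpk/n\to0$ imply consistency.*

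(c) *If $\Theta=0$ in* (b), *the conditions $k\to\infty$ and $pk/n\to0$ are also necessary.*

Part (a) includes the multivariate Student densities with fixed degrees of freedom. By Theorem 3.1, these need fewer observations than any log-concave density does in any norm.

*Proof.* (a) By (5.2), $\rho(Z)/|Z|=t\{1+o_P(1)\}\to0$. On the sphere of radius $\rho(Z)$ about $Z$, the second factor of (5.1) is therefore $\psi(T)+o_P(1)$ uniformly. The first factor has average $u(Z)$ there. Hence $R_c(Z)\to1$, and Lemma 2.1 applies.

(b) Let $\mu$ be the law of $\Theta$, and let $d(z)$ be the distance from $z$ to its support. Put $h=\int_1^\infty\mu*\varphi_s\,ds$. Off the support, $f+h=\mu*u$ is harmonic, and the heat equation gives $\frac12\Delta f=\mu*\varphi_1\ge0$. The mean value property and its subharmonic form yield

$$f(z)\le\bar f_r(z)\le f(z)+h(z)\qquad\text{for } r<d(z). \tag{5.3}$$

We shall show that $h(Z)/f(Z)\to0$ in probability and that $P\{\rho(Z)<d(Z)\}\to1$.

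Fix $0<\delta<\frac12$. Put $m'=me^{1/\delta}$ and

$$B=\{z:\delta\sqrt p\le d(z)\le(1-\delta)\sqrt p\}.$$

For $r\ge\delta\sqrt p$,

$$\operatorname{vol}\{d\le r\}\le m\omega_p(r+p^{-1/2})^p\le m'\omega_pr^p. \tag{5.4}$$

Among sets of given volume, a spherical normal law gives most mass to the sphere about its mean. Conditioning on $\Theta$, we obtain for such $r$

$$P\{d(\Theta+\sqrt s\,G)\le r\}\le P\{s\chi_p^2\le(m')^{2/p}r^2\}. \tag{5.5}$$

Here $(m')^{2/p}\to1$. Therefore $\limsup P\{d(Z)<\delta\sqrt p\}\le\delta^2$. Since $d(Z)^2\le T|G|^2$, we also have $\limsup P\{d(Z)>(1-\delta)\sqrt p\}\le2\delta$. Thus

$$\limsup P\{Z\notin B\}\le3\delta.$$

For large $p$, (5.5) gives

$$E[h(Z)/f(Z);\,Z\in B]=\int_Bh\le\int_1^\infty P\{s\chi_p^2\le(1-\delta)p\}\,ds=E\big((1-\delta)p/\chi^2_p-1\big)_+.$$

This tends to zero, because $p/\chi_p^2\to1$ in mean.

Next, $\rho(z)\ge d(z)$ exactly when $f(z)\le c\alpha/(\omega_pd(z)^p)$. Write $d^{-p}=p^{-p/2}+\int_d^{\sqrt p}pr^{-p-1}\,dr$ and use (5.4). This gives

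$$P\{\rho(Z)\ge d(Z),\ Z\in B\}\le c\alpha\int_B\frac{dz}{\omega_pd(z)^p}\le c\alpha m'\{1+p\log(1/\delta)\},$$

which tends to zero. Since $\delta$ is arbitrary, both claims hold. By (5.3), $R_c(Z)\to1$, and Lemma 2.1 applies.

(c) Suppose that $p\alpha\ge\delta$ along a subsequence, where $0<\delta<1$. Take $c=2$. By (5.2),

$$\ell=p\log\{\rho(Z)/|Z|\}=\log(p\alpha/T)+o_P(1),$$

and in particular $\ell=O_P(\log p)$.

For $r>|z|$, the integral of $u$ over the sphere of radius $r$ about $z$ is $r^2/(p-2)-|z|^2/p$. Indeed, as a function of $z$ it is radial, has Laplacian $-2$, and equals $r^2/(p-2)$ at the origin. Since $f\le u$, on the event $\ell>0$ the sphere of radius $\rho(Z)$ about $Z$ has probability at most

$$|Z|^2\Big\{\frac{e^{2\ell/p}}{p-2}-\frac1p\Big\}=\frac{2T}{p}(1+\ell)\{1+o_P(1)\}.$$

Dividing by $2\alpha$ gives $R_2(Z)\le(1+\ell)e^{-\ell}\{1+o_P(1)\}$ on that event.

On the event $T<\delta e^{-4}$ we have $\ell\ge3$, and hence $2R_2(Z)\le\frac12$, apart from a set of vanishing probability. By (2.2),

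$$\liminf P\{\hat f_n(Z)<f(Z)/2\}\ge\delta e^{-4}/2$$

along the subsequence. Consistency thus requires $p\alpha\to0$. The proof of (b) then gives $R_c(Z)\to1$ without using $k\to\infty$, and Lemma 2.1 shows that $k\to\infty$ is necessary. ∎

The random radius is essential to this example. Take $\Theta=0$ and $T$ uniform, and consider the estimate that counts observations in a sphere of nonrandom radius $r$. That estimate never exceeds $1/(\omega_pr^p)$. By (5.2), it is negligible relative to $f(Z)$ on the event $|Z|\le r/2$, so consistency forces $r=o(\sqrt p)$. The sphere about $Z$ then has probability $O_P((r/|Z|)^p)$, and it must contain an observation with probability tending to one. This requires $n^{1/p}\to\infty$. For the same density, (1.1) with a suitable $k$ needs only $n/p\to\infty$.

## REFERENCES

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* **102** 159–182.

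Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method.* Springer, Cham.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* **20** 151–173.

De, A., Long, P. M. and Servedio, R. A. (2018). Density estimation for shift-invariant multidimensional distributions. arXiv:1811.03744.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII.* Birkhäuser. arXiv:1508.04093.

Fukunaga, K. and Hostetler, L. D. (1973). Optimization of $k$-nearest-neighbor density estimates. *IEEE Trans. Inform. Theory* **19** 320–326.

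Lieb, E. H. (1978). Proof of an entropy conjecture of Wehrl. *Comm. Math. Phys.* **62** 35–41.

Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

Mack, Y. P. and Rosenblatt, M. (1979). Multivariate $k$-nearest neighbor density estimates. *J. Multivariate Anal.* **9** 1–15.

McDonald, D. J. (2017). Minimax density estimation for growing dimension. *Proc. 20th AISTATS.* arXiv:1702.08895.

Petty, C. M. (1971). Isoperimetric problems. *Proc. Conf. on Convexity and Combinatorial Geometry*, Univ. of Oklahoma, 26–41.

Schmuckenschläger, M. (1992). The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel J. Math.* **78** 309–334.

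Scott, D. W. and Wand, M. P. (1991). Feasibility of multivariate density estimates. *Biometrika* **78** 197–205.

Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman and Hall, London.

Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

Zhang, G. (1991). Restricted chord projection and affine inequalities. *Geom. Dedicata* **39** 213–222.

Zhao, P. and Lai, L. (2022). Analysis of KNN density estimation. *IEEE Trans. Inform. Theory* **68**. arXiv:2010.00438.
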